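\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{The Code Length of Exact Multi-Label Hashing\\ up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-label retrieval, an item is relevant to a query when the two share a label. A hash code is meant to turn this relation into a threshold on Hamming distance. Suppose that there are $C$ labels, that items carry $k$ of them and queries carry $l$, where $1\le l\le k\le C/4$, and that the code must be correct on every pair of label sets. With $D=\min\{C,\,kl^2\log(C/k)\}$, we prove that the optimal code length lies between $\Omega(D/\log^8D)$ and $O(D)$. For $k=l$ and large $C$, the length is therefore essentially cubic in $k$, although a label set carries only $O(k\log C)$ bits. The lower bound, which is the main result, holds for arbitrary nonlinear encoders, and items and queries may use different ones. It also holds before quantization: real codes in the unit ball with inner-product margin $\gamma$ need dimension $\Omega\bigl(D/(\log^3(2/\gamma)\log^5D)\bigr)$. The proof linearizes the query encoder by Pisier's $K$-convexity argument and then applies a rank bound to products of the resulting linear tests. The upper bound adapts a known expander-based membership scheme.
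\end{abstract}

\noindent\textbf{Keywords:} deep hashing, multi-label retrieval, code length, set disjointness, $K$-convexity, polynomial method.

\noindent\textbf{MSC codes:} 68P20, 68Q17, 46B07, 05C62, 68T07

\section{Introduction}
Supervised hashing assigns short binary codes to images so that relevant images can be found by Hamming distance. The usual supervision declares two images similar when they have a label in common. Li, Wang, and Cui~\cite{LWC} use this rule in DualHash, which trains continuous network outputs and pushes them toward $\pm1$ with a W-type regularizer. They view hashing as compression that preserves pairwise similarity. They also report that, on a multi-label dataset at 16 bits, the method with the least quantization error does not retrieve best.

This suggests looking at the limit that no training method can pass. Grant the network perfect knowledge of the labels, and ask how many bits it needs for Hamming distance to reproduce the similarity. With one label per image out of $C$, the answer is $\lceil\log C\rceil$. With $k$ labels per image, counting gives the lower bound $k\log(C/k)$. The multi-hot label vector uses $C$ bits. One-bit MinHash~\cite{Broder,Charikar}, analyzed by a union bound, uses $O(k^3\log(C/k))$ bits. A learned encoder need be neither linear nor random, so it might be expected to come close to the counting bound. We show that for large $k$ and $C$ it cannot, if it must be correct on all label sets.

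\subsection{Contributions}
Let items carry $k$ labels and queries carry $l$ labels. Throughout,
\begin{equation}\label{eq:D}
1\le l\le k\le C/4,\qquad D:=\min\bigl\{C,\ kl^2\log(C/k)\bigr\}.
\end{equation}
Items and queries play interchangeable roles, so $l\le k$ loses nothing. A code is \emph{exact} if it classifies every pair of label sets correctly.
\begin{quote}
\textbf{(RQ1)} \emph{How many bits does an exact multi-label hash code need?}
\end{quote}
Theorem~\ref{thm:main} places the answer between $\Omega(D/\log^8D)$ and $O(D)$. Thus, for $k=l$, the shorter of the multi-hot vector and one-bit MinHash is optimal up to a factor polylogarithmic in $D$. If $C\le kl^2$, the multi-hot vector cannot be shortened by more than a polylogarithmic factor. This already happens for $k=l=\lceil C^{1/3}\rceil$, where a label set carries only $O(C^{1/3}\log C)$ bits.
\begin{quote}
\textbf{(RQ2)} \emph{Is this length caused by quantization, so that continuous outputs could be much shorter?}
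\end{quote}
The answer is no, unless the margin is extremely small. Theorem~\ref{thm:cont} gives the same lower bound for exact real codes in the unit ball with margin $D^{-O(1)}$. Some dependence on the margin is unavoidable (Remark~\ref{rem:margin}). Table~\ref{tab} collects the bounds.

The difficulty lies in the nonlinearity of the query encoder. If a query were encoded as a sum of $l$ label vectors, each label could contribute an error of only about $1/l$, and a rank argument would finish the proof. A general encoder might make these errors cancel. We extract one linear test per label from an arbitrary encoder. We then show that, for most queries, the errors of these tests have geometric mean about $1/l$ against \emph{all} items under consideration at once, including those that partly overlap the query. This is enough for the rank argument.

\begin{table}[t]
\centering
\caption{Bounds on the length of exact codes under \eqref{eq:D}.}\label{tab}
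\begin{tabular}{llll}
\toprule
Bound & Method & Codes & Length\\
\midrule
Upper & Multi-hot vector & binary & $C$\\
 & One-bit MinHash, $k=l$ & binary & $O(k^3\log(C/k))$\\
 & Proposition~\ref{prop:upper}, after~\cite{BMRV} & binary & $O(D)$\\
\midrule
Lower & Counting & binary & $k\log(C/k)$\\
 & \textbf{Theorem~\ref{thm:main}} & binary & $\Omega(D/\log^8D)$\\
 & \textbf{Theorem~\ref{thm:cont}} & real, margin $\gamma$ & $\Omega\bigl(D/(\log^3(2/\gamma)\log^5D)\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Hashing and Threshold Representations}
Neyshabur et al.~\cite{Ney} showed that separate encoders for items and queries can shorten codes exponentially for some similarities. For the share-a-label similarity with $k=l$, our theorem limits the gain to a polylogarithmic factor. Representations of graphs by thresholded set intersections were studied by Eaton and R\"odl~\cite{ER} for graphs of bounded degree and by Jukna~\cite{Jukna} for explicit bipartite graphs. Weller et al.~\cite{Weller} relate the dimension of embedding-based retrieval to sign rank. For arbitrary pairs of encoders of the share-a-label similarity, we know of no earlier lower bound of larger order than the counting bound.

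\paragraph{Membership Schemes and Linear Sketches}
The closest work is that of Buhrman, Miltersen, Radhakrishnan, and Venkatesh~\cite{BMRV}. They store a $k$-set in $O(k\epsilon^{-2}\log C)$ bits so that one random probe decides membership with error $\epsilon$. They also prove a lower bound of order $k\log C/(\epsilon\log(1/\epsilon))$ when $C$ is large. Our upper bound is their scheme with $\epsilon\approx1/l$. For deterministic $\ell_1/\ell_1$ sparse recovery, Nelson, Nguyen, and Woodruff~\cite{NNW} prove a lower bound of order $k/\epsilon^2+k\log(C/k)/\epsilon$. Both lower bounds rely on a linear structure that a hash encoder need not have. Neither contains the product of $k$, $\epsilon^{-2}$, and $\log C$.

\paragraph{Dimension Reduction and Proof Techniques}
The Johnson--Lindenstrauss bound is optimal for approximating the distances or inner products of specially constructed point sets~\cite{LN,AK}. Here only one threshold comparison must be preserved, and the family of points is prescribed. Our rank lemma is an averaged form of Alon's argument for perturbed identity matrices~\cite{Alon}. The linearization follows Pisier's bound on the $K$-convexity constant of a finite-dimensional space~\cite{Pisier}; Razborov~\cite{Razborov} used a related polynomial approximation for disjointness. We also use Marton's coupling~\cite{Marton} and a covering estimate in the spirit of Carl and Pajor~\cite{CP}.

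\smallskip
\noindent\textbf{Notations.}\quad We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $d_H$ for Hamming distance. The variables $\sigma_j$ are independent uniform signs, and $\clip$ is the projection of $\RR$ onto $[-1/4,1/4]$. The constants $c,c_1$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute.

\section{Problem Formulation and Preliminaries}
\subsection{Preliminaries}
We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{John's theorem}~\cite{Pisier}. A normed space of dimension at most $R$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt R\,\|\cdot\|$.
\item\label{F2} \emph{Markov's polynomial inequality}~\cite{BE}. If a polynomial $P$ of degree at most $n$ satisfies $\|P\|\le M$ on $[0,1/2]$, then $\|P'(0)\|\le4n^2M$. By duality, the coefficients may lie in any normed space.
\item\label{F3} \emph{Symmetrization and contraction}~\cite[Chapter~11]{BLM}. Independent centered random vectors satisfy $\EE\|\sum_j\sigma_jX_j\|\le2\EE\|\sum_jX_j\|$. For independent $y_j$ and a bounded class of tuples $(\psi_j)$ of functions,
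\[
\EE\sup_\psi\sum_j\bigl(\psi_j(y_j)-\EE\psi_j(y_j)\bigr)\le2\,\EE\sup_\psi\sum_j\sigma_j\psi_j(y_j).
\]
The right-hand side does not increase if every $\psi_j$ is replaced by $\chi\circ\psi_j$, where $\chi$ is $1$-Lipschitz.
\item\label{F4} \emph{Blaschke--Santal\'o inequality}~\cite{Pisier}. A symmetric convex body $P\subset\RR^t$ and its polar satisfy $\vol(P)\vol(P^\circ)\le(2\pi e/t)^t$.
\item\label{F5} \emph{Bretagnolle--Huber inequality}~\cite[Lemma~2.6]{Tsy}. Two distributions $\mu,\mu'$ on a finite set can be coupled to agree with probability at least $\frac12e^{-\mathrm{KL}(\mu\|\mu')}$.
\end{enumerate}
Two further tools are proved in Appendix~\ref{app:tools}.

\begin{lemma}[Rank bound]\label{lem:rank}
Let $v_\omega$, $\omega\in\Omega_0$, be finitely many points of a real vector space of dimension at most $R$. Let $n\ge1$, and let $P_\omega$ be polynomials of degree at most $n$ on this space with $P_\omega(v_\omega)\ne0$. If
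\[
\frac1{|\Omega_0|}\sum_{\eta\in\Omega_0}\Bigl(\frac{P_\eta(v_\omega)}{P_\omega(v_\omega)}\Bigr)^2\le\beta^n\qquad\text{for every }\omega\in\Omega_0,
\]
then $1+R/n\ge1/(e\beta)$.
\end{lemma}

\begin{lemma}[Agreement bound]\label{lem:agree}
Let $E$ be a nonempty subset of a product of $u$ finite sets. For a uniform point $y$ of the product, let $Z(y)$ be the largest number of coordinates in which $y$ agrees with a member of $E$. Then $\Pr(y\in E)\le(2\,\EE Z/u)^u$.
\end{lemma}

\subsection{Exact Multi-Label Codes}
Below, $S$ ranges over all $k$-subsets of $[C]$ and $T$ over all $l$-subsets.

\begin{definition}[Binary code]
An \emph{exact binary code of length $d$} consists of vectors $b(S),b'(T)\in\{\pm1\}^d$ and an integer $a$ such that
\[
d_H\bigl(b(S),b'(T)\bigr)\le a\iff S\cap T\ne\emptyset .
\]
It is \emph{symmetric} if $k=l$ and $b=b'$. The least length of an exact binary code is $d^*(C,k,l)$.
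\end{definition}

\begin{definition}[Continuous code]
An \emph{exact continuous code of dimension $d$ and margin $\gamma\in(0,1]$} consists of vectors $u_S,v_T$ in the Euclidean unit ball of $\RR^d$ and a threshold $\theta$ such that
\[
\langle u_S,v_T\rangle\ge\theta\ \text{ if }S\cap T\ne\emptyset,\qquad
\langle u_S,v_T\rangle\le\theta-\gamma\ \text{ if }S\cap T=\emptyset .
\]
\end{definition}
Dividing a binary code by $\sqrt d$ gives a continuous code with margin $1/d$.

\section{Code Construction}\label{sec:upper}
The construction follows~\cite{BMRV}. Set
\[
\epsilon=\frac1{l+2},\qquad h=\Bigl\lceil\frac{4\log(C/k)}\epsilon\Bigr\rceil,\qquad w=\Bigl\lceil\frac{16ek}\epsilon\Bigr\rceil .
\]
Take $h$ disjoint tables of $w$ cells. Each label independently chooses a uniform cell in each table. Let $\Gamma(A)$ be the set of cells chosen by the labels in $A$. With probability at least $9/10$,
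\begin{equation}\label{eq:expand}
|\Gamma(A)|\ge(1-\epsilon/2)h|A|\qquad\text{whenever }|A|\le2k .
\end{equation}
A query $T$ is represented by $\Gamma(T)$. An item $S$ is represented by a set $F(S)$ computed in three steps.
\begin{enumerate}
\item Start with $A=S$. While some label outside $A$ has more than $\epsilon h$ cells in $\Gamma(A)$, add it to $A$.
\item Delete the labels of $A$ one at a time. At each step, delete a label $a$ with the most cells not shared with any other remaining label, and call the set of these cells $Q_a$.
\item Output $F(S)=\bigcup_{a\in S}Q_a$.
\end{enumerate}
Appendix~\ref{app:upper} verifies \eqref{eq:expand} and the following statement.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:D}, there is an exact binary code of length $O(D)$. If $k=l$, it can be taken symmetric. Given tables satisfying \eqref{eq:expand}, encoding takes time polynomial in $C$.
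\end{proposition}

\section{Lower Bound Analysis}
\subsection{Linear Label Tests}
We begin with a short argument that shows where $kl^2\log C$ comes from. The relevant error level is $\epsilon\approx1/l$.

\begin{proposition}\label{prop:linear}
Let $0<\epsilon\le1/10$ and $q:=\lfloor C/k\rfloor\ge\epsilon^{-2}$. Suppose that points $u_S\in\RR^d$ and affine functions $p_a$, $a\in[C]$, satisfy $p_a(u_S)\ge1/2$ for $a\in S$ and $|p_a(u_S)|\le\epsilon$ for $a\notin S$. Then $d=\Omega\bigl(k\log q/(\epsilon^2\log(1/\epsilon))\bigr)$.
\end{proposition}
\begin{proof}
Take $k$ disjoint groups of $q$ labels, and let $\Omega_0$ consist of the sets with one label in each group. Put $r=\lfloor\log q/(2\log(1/\epsilon))\rfloor\ge1$ and $P_S=\prod_{a\in S}p_a^r$. The average in Lemma~\ref{lem:rank} factors over the groups and is at most $(1/q+(2\epsilon)^{2r})^k\le(8\epsilon^2)^{rk}$. Hence $1+d/(rk)\ge1/(8e\epsilon^2)$, and the right-hand side is at least $4$.
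\end{proof}
The acceptance probability of a one-probe membership scheme is affine in the stored bits. In the stated range, Proposition~\ref{prop:linear} therefore shows that the factor $\epsilon^{-2}$ in the scheme of~\cite{BMRV} is necessary, up to $\log(1/\epsilon)$.

\subsection{Reduction to Balanced Spaces}
A code only fixes the signs of the scores, whose magnitudes may vary widely. Our first step removes this variation.

Fix positive integers $s\le q$. Consider $n$ positions, each with its own copy of the alphabet $[2q]$. An \emph{item} is a tuple $x=(x_1,\dots,x_n)$ of $s$-subsets of $[2q]$, and a \emph{query} is a point $y\in[2q]^n$. Write $x\perp y$ if $y_j\notin x_j$ for every $j$. A \emph{separator} is a real matrix $L(x,y)$ that is positive when $x\perp y$ and nonpositive otherwise. Its \emph{spread} is
\[
\Psi(L):=\EE_y\log\frac{\max_{x\perp y}L(x,y)}{\min_{x\perp y}L(x,y)}\ge0,
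\]
where $y$ is uniform. For $n=0$, a separator is a positive number and has spread $0$.

Now consider $t$ positions. A \emph{background} is a nonempty product set $B=B_1\times\dots\times B_t\subseteq[2q]^t$, and $\EE_B$ denotes the average over $y\in B$. Write $x\perp B$ if $x_j\cap B_j=\emptyset$ for every $j$. A background is \emph{standard} if $|B_j|=q$ for every $j$. A \emph{test pair} is a pair $(B,x)$ with $B$ standard and $x\perp B$.

\begin{definition}[Balanced space]
For a linear space $V$ of real functions on $[2q]^t$ and an item $x$, let
\[
V_x:=\{f\in V:\ 0\le f(y)\le1\text{ if }x\perp y,\ \text{ and } f(y)\le0\text{ otherwise}\}.
\]
The space $V$ is \emph{balanced} if, for at least half of the test pairs $(B,x)$, some $f\in V_x$ has $\EE_Bf\ge1/2$.
\end{definition}

\begin{lemma}[Balancing]\label{lem:balance}
If a separator on $mt$ positions has rank at most $R$ and spread less than $m/2$, then there is a balanced space on $[2q]^t$ of dimension at most $R$.
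\end{lemma}
This lemma and the next three are proved in Appendix~\ref{app:lin}.

\subsection{Linearization of the Query Encoder}
Fix a space $V$ of functions on $[2q]^t$ with $\dim V\le R$, where $R\ge2$ is an integer, and put
\[
\Lambda:=16\lceil\log R\rceil^2 .
\]
Let $y^{j\to a}$ be $y$ with its $j$-th coordinate replaced by $a\in[2q]$. Relative to a background $B$, the test for label $a$ in position $j$ is
\[
z_j^B(f,a):=\EE_B\bigl[f(y)-f(y^{j\to a})\bigr].
\]
It is linear in $f$. If $f\in V_x$ and $x\perp B$, then
\begin{equation}\label{eq:z}
z_j^B(f,a)\ge\EE_Bf\quad(a\in x_j),\qquad|z_j^B(f,a)|\le1\quad(a\notin x_j).
\end{equation}
For $a\notin x_j$, the tests need not be small. For instance, a majority function of $y$ has tests of size about $t^{-1/2}$. We therefore compare them with the tests of a reference function $f'$:
\[
\varphi_j^B(f,f',a):=\bigl|z_j^B(f,a)-\clip z_j^B(f',a)\bigr|,\qquad
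\delta_B(f,f'):=\EE_B\sum_{j=1}^t\varphi_j^B(f,f',y_j).
\]
Let $\calF_B:=\{f\in V:0\le f\le1\text{ on }B\}$, which contains $V_x$ whenever $x\perp B$. For $y\in B$, define
\begin{align*}
W(y)&:=\EE_\sigma\sup_{f\in\calF_B}\Bigl|\sum_j\sigma_jz_j^B(f,y_j)\Bigr|,\\
U_\pm(y)&:=\sup_{f,f'\in\calF_B}\pm\Bigl(\sum_j\varphi_j^B(f,f',y_j)-\delta_B(f,f')\Bigr).
\end{align*}

\begin{lemma}[Uniform control of the tests]\label{lem:lin}
Every background $B$ satisfies $\EE_BW\le\Lambda$ and $\EE_BU_\pm\le4\Lambda$.
\end{lemma}

\begin{lemma}[Few reference functions]\label{lem:cover}
Every $\mathcal G\subseteq\calF_B$ has a subset $\mathcal G'$ of size at most $35^t$ such that each $f\in\mathcal G$ has some $f'\in\mathcal G'$ with $\delta_B(f,f')\le11\Lambda$.
\end{lemma}

Lemma~\ref{lem:lin} concerns labels inside the background, which the items avoid. The rank argument needs labels outside it, which the items may contain. The next lemma makes this transfer.

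\begin{definition}[Good query]
Let $B$ be standard. A tuple $(f,x,f',x')$ is \emph{close} for $B$ if $x,x'\perp B$, $f\in V_x$, $f'\in V_{x'}$, and $\delta_B(f,f')\le11\Lambda$. A query $y$ with $y_j\notin B_j$ for all $j$ is \emph{good} for $B$ if, for every close tuple and every $u\in[t]$, fewer than $u$ positions $j$ satisfy
\begin{equation}\label{eq:viol}
y_j\notin x_j\cup x_j'\qquad\text{and}\qquad\varphi_j^B(f,f',y_j)>\tau_u:=1600\Lambda t/u^2 .
\end{equation}
\end{definition}

\begin{lemma}[Most queries are good]\label{lem:good}
Let $q\ge t^2$. Choose a standard background $B$ uniformly, and then choose each $y_j$ independently and uniformly outside $B_j$. Then $y$ is good for $B$ with probability at least $1-1/(4t)$.
\end{lemma}

Multiplying the tests along good queries gives the key estimate. It is proved in Appendix~\ref{app:core}.

\begin{proposition}[Dimension of balanced spaces]\label{prop:core}
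Let $t\ge2$, $q\ge st^2$, and $r:=\lfloor\log(q/s)/(2\log t)\rfloor$. If $V$ is balanced, then
\[
1+\frac R{rst}\ge c_1\frac{t^2}{\Lambda^2}.
\]
\end{proposition}

\subsection{Code Length Guarantees}
The main results follow from Lemma~\ref{lem:balance} and Proposition~\ref{prop:core}; see Appendix~\ref{app:main}.

\begin{theorem}[Continuous codes]\label{thm:cont}
Under \eqref{eq:D}, every exact continuous code with margin $\gamma\in(0,1]$ has dimension
\[
d\ge\frac{c\,D}{\log^3(2/\gamma)\,\log^5D}.
\]
\end{theorem}

\begin{theorem}[Binary codes]\label{thm:main}
Under \eqref{eq:D},
\[
\Omega\bigl(D/\log^8D\bigr)\le d^*(C,k,l)\le O(D).
\]
For $k=l$, both bounds also hold for the least length of a symmetric exact binary code.
\end{theorem}

The lower bound applies to the training loss of~\cite{LWC}. For outputs $p,p'$ and a scale $\kappa\in(0,1]$, the pairwise cross-entropy is $\ln(1+e^{-\kappa\langle p,p'\rangle/2})$ on a similar pair and $\ln(1+e^{\kappa\langle p,p'\rangle/2})$ on a dissimilar pair. Zero outputs give $\ln2$ on every pair.

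\begin{corollary}\label{cor:loss}
Under \eqref{eq:D}, suppose that outputs $p_S,p'_T\in[-1,1]^d$ have pairwise cross-entropy at most $1/2$ on every pair $(S,T)$. Then $d=\Omega(D/\log^8D)$, whatever their quantization error.
\end{corollary}

\begin{remark}\label{rem:margin}
The margin cannot be dropped from Theorem~\ref{thm:cont}. The classical score $-\prod_{a\in S,\,a'\in T}(a-a')^2$ is zero on intersecting pairs and negative on disjoint pairs. It has degree $2k$ in each label of $T$, so its rank is at most $(2k+1)^l$. After scaling, it gives an exact continuous code whose dimension does not depend on $C$, but whose margin does.
\end{remark}

\section{Conclusion}
For $1\le l\le k\le C/4$, exact multi-label hashing needs $D=\min\{C,kl^2\log(C/k)\}$ bits, up to a factor polylogarithmic in $D$. Nonlinear encoders, separate query encoders, and real outputs with margin $D^{-O(1)}$ can save only such a factor. The gap of $\log^8D$ between the bounds remains open. The result is asymptotic, and its constants give no useful numerical bound for small label vocabularies. It also requires correctness on all label sets. The optimal length when a fraction of the pairs may be misclassified is not determined here.

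\appendix
\section{Proofs of the Preliminary Lemmas and the Upper Bound}
\subsection{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:agree}}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The matrix $M_{\omega\eta}=P_\eta(v_\omega)/P_\omega(v_\omega)$ has trace $|\Omega_0|$ and satisfies $\|M\|_F^2\le|\Omega_0|^2\beta^n$. The trace is at most the sum of the singular values, so Cauchy--Schwarz gives $\operatorname{rank}M\ge\beta^{-n}$. The rank is also at most the dimension of the space of polynomials of degree at most $n$, which is at most $\binom{R+n}n\le\bigl(e(1+R/n)\bigr)^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Let $\beta=\Pr(y\in E)$, and let $y'$ be uniform on $E$. Generate $y$ and $y'$ one coordinate at a time. At step $j$, use \ref{F5} to couple the law of $y'_j$ given $y'_1,\dots,y'_{j-1}$ with the uniform law for $y_j$. Then $y$ is uniform on the product. If $K_j$ is the divergence at step $j$, the chain rule gives $\sum_j\EE K_j=\ln(1/\beta)$. By Jensen's inequality,
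\[
\EE Z\ge\sum_j\Pr(y_j=y'_j)\ge\frac12\sum_j\EE e^{-K_j}\ge\frac u2\,\beta^{1/u}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\begin{proof}
The multi-hot vectors of $S$ and $T$ are at distance $k+l-2|S\cap T|$, so length $C$ suffices. It remains to achieve length $O(hw)=O(kl^2\log(C/k))$.

\emph{Expansion.} Fix $A$ with $1\le|A|=n\le2k$, and expose its $nh$ choices in turn. Each repeats an earlier cell with conditional probability at most $n/w$. By the Chernoff bound, at least $\epsilon nh/2$ repeats occur with probability at most
\[
\Bigl(\frac{2en}{\epsilon w}\Bigr)^{\epsilon nh/2}\le\Bigl(\frac n{8k}\Bigr)^{n(1+\log(C/k))}\le\Bigl(\frac n{8k}\cdot\frac{k^2}{C^2}\Bigr)^n .
\]
There are at most $(eC/n)^n$ such sets. Hence \eqref{eq:expand} fails with probability at most $\sum_{n\ge1}(e/32)^n<1/10$.

\emph{Correctness.} If Step~1 added $k$ labels, the resulting $2k$ labels would have fewer than $kh+k(1-\epsilon)h$ cells, contrary to \eqref{eq:expand}. So Step~1 ends with a set $A$ of size less than $2k$. Every nonempty $A'\subseteq A$ covers at least $2|\Gamma(A')|-h|A'|\ge(1-\epsilon)h|A'|$ cells exactly once. Thus each $Q_a$ has size at least $(1-\epsilon)h$, and these sets are disjoint by construction.

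It follows that a label in $S$ has at least $(1-\epsilon)h$ cells in $F(S)$. A label in $A\setminus S$ has at most $\epsilon h$, by disjointness. A label outside $A$ also has at most $\epsilon h$, by the stopping rule. Therefore $|F(S)\cap\Gamma(T)|$ is at least $(l+1)\epsilon h$ if $S\cap T\ne\emptyset$, and at most $l\epsilon h$ otherwise. Add $hw$ cells used only by items and $hw$ cells used only by queries, and pad all sets to size $hw$. The Hamming distance is then $2hw-2|F(S)\cap\Gamma(T)|$, which gives an exact code of length $3hw$.

\emph{Symmetric case.} For $k=l$, use the indicator of $\Gamma(S)$ on both sides. Intersecting sets are at distance at most $2(k-1)h$. Disjoint sets are at distance
\[
2|\Gamma(S\cup T)|-|\Gamma(S)|-|\Gamma(T)|\ge2kh-2\epsilon kh>2(k-1)h .
\]
All the encoders described run in time polynomial in $C$.
\end{proof}

\section{Proofs of the Reduction and Linearization Lemmas}\label{app:lin}
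\subsection{Proof of Lemma~\ref{lem:balance}}
\begin{proof}
We use induction on $m$. For $m=0$, the hypothesis cannot hold. For $m\ge1$, rescale the columns so that $\max_{x\perp y}L(x,y)=1$ for all $y$. This changes neither the rank nor the spread.

Write $x=(x^-,x^+)$ and $y=(y^-,y^+)$, where $+$ marks the last $t$ positions. For each $y^-$, let $V(y^-)$ be the span of the functions $y^+\mapsto L(x,y)$ over all $x$. It has dimension at most $R$. If $x^-\perp y^-$, the function belonging to $x$ lies in $V(y^-)_{x^+}$. We may assume that no $V(y^-)$ is balanced, since otherwise we are done.

For a uniform test pair $(B,x^+)$, set
\[
L'(x^-,y^-):=\EE_{y^+\in B}\,L\bigl((x^-,x^+),(y^-,y^+)\bigr).
\]
This is a separator on $(m-1)t$ positions of rank at most $R$. For each $y^-$, the quantity $\max_{x^-\perp y^-}L'$ is always at most $1$. Since $V(y^-)$ is not balanced, it is below $1/2$ with probability at least $1/2$. Its expected logarithm is therefore at most $-1/2$.

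On the other hand, Jensen's inequality gives
\[
\log\min_{x^-\perp y^-}L'(x^-,y^-)\ge\EE_{y^+\in B}\log\min_{\tilde x\perp y}L(\tilde x,y).
\]
When $B$ and $y^-$ are uniform, so is $y$, and the right-hand side has mean $-\Psi(L)$. Hence $\EE\Psi(L')\le\Psi(L)-1/2<(m-1)/2$. The induction hypothesis applies to some choice of $L'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}
\begin{proof}
Equip the restrictions of the members of $V$ to $B$ with the supremum norm, and let $X$ be the dual space. Then $\dim X\le R$. Let $g(y)\in X$ be evaluation at $y\in B$, so that $\|g(y)\|\le1$. Write $g=\sum_{i\ge0}g_i$ for its Hoeffding decomposition by degree under the uniform measure on $B$. In particular,
\[
g_1(y)=\sum_j\bigl(\EE[g\mid y_j]-\EE g\bigr),\qquad\bigl(\EE[g\mid y_j]-\EE g\bigr)(f)=-z_j^B(f,y_j).
\]
For $\rho\in[0,1]$, the function $\sum_i\rho^ig_i$ is the average of $g$ after each coordinate is resampled with probability $1-\rho$. Its norm in $L^2(B;X)$ is thus at most $1$.

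Put $n=\lceil\log R\rceil$. The $g_i$ are orthogonal in $L^2$ when $X$ carries the Euclidean norm of \ref{F1}. Hence, for $0\le\rho\le1/2$,
\[
\Bigl\|\sum_{i>n}\rho^ig_i\Bigr\|_{L^2(B;X)}\le2^{-n}\sqrt R\le1 .
\]
So the polynomial $\sum_{i\le n}\rho^ig_i$ has norm at most $2$ on $[0,1/2]$, and \ref{F2} gives $\|g_1\|_{L^2(B;X)}\le8n^2$. The summands of $g_1$ are independent and centered, and the members of $\calF_B$ have supremum norm at most $1$ on $B$. By \ref{F3}, $\EE_BW\le16n^2=\Lambda$.

Next, apply contraction to the absolute value, split the supremum, and apply contraction to $-\clip$:
\[
\EE\sup_{f,f'}\sum_j\sigma_j\varphi_j^B(f,f',y_j)
\le\EE\sup_f\sum_j\sigma_jz_j^B(f,y_j)+\EE\sup_{f'}\sum_j\sigma_j\bigl(-\clip z_j^B(f',y_j)\bigr)\le2\Lambda .
\]
Symmetrization, applied to $\varphi^B$ and to $-\varphi^B$, gives $\EE_BU_\pm\le4\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
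\begin{proof}
By Lemma~\ref{lem:lin}, some $y\in B$ satisfies $2W(y)+U_+(y)+U_-(y)\le10\Lambda$. Fix it, omit it from the notation, and put $\zeta(f)=(z_j^B(f,y_j))_j\in\RR^t$. Let $\mathcal G'$ be a maximal subset of $\mathcal G$ whose vectors $\zeta(f)$ are at pairwise $\ell_1$ distance greater than $2W$.

If $W=0$, then $\zeta\equiv0$ and $|\mathcal G'|\le1$. Otherwise, let $P$ be the Minkowski sum of the closed convex hull of $\pm\zeta(\calF_B)$ and the $\ell_1$ ball of radius $W$. The support function of $P$ has mean $2W$ on $\{\pm1\}^t$. By convexity, its mean on $[-1,1]^t$ is at most $2W$. So $4WP^\circ$ contains at least half of that cube, and $\vol(P^\circ)\ge\frac12(2W)^{-t}$. By \ref{F4},
\[
\vol(P)\le2(2W)^t(2\pi e/t)^t .
\]
The $\ell_1$ balls of radius $W$ around the points of $\zeta(\mathcal G')$ are disjoint subsets of $P$. Each has volume $(2W)^t/t!\ge(2W/t)^t$. Thus $|\mathcal G'|\le2(2\pi e)^t\le35^t$.

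For $f'\in\calF_B$, the inequality $|z-\clip z|\le z^2$ and Bessel's inequality give
\[
\delta_B(f',f')\le\sum_j\EE_{a\in B_j}z_j^B(f',a)^2\le\operatorname{Var}_B(f')\le1/4 .
\]
Given $f\in\mathcal G$, maximality provides $f'\in\mathcal G'$ with $\|\zeta(f)-\zeta(f')\|_1\le2W$. Then
\begin{align*}
\delta_B(f,f')&\le U_-+\sum_j\varphi_j^B(f,f',y_j)\le U_-+2W+\sum_j\varphi_j^B(f',f',y_j)\\
&\le U_-+2W+U_++\delta_B(f',f')\le11\Lambda .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}
\begin{proof}
Fix $J\subseteq[t]$ with $|J|=u\ge1$. We bound the probability that some close tuple satisfies \eqref{eq:viol} at every $j\in J$.

Enlarge the background by setting $B'_j=B_j\cup\{y_j\}$ for $j\in J$ and $B'_j=B_j$ otherwise. Conditionally on $B'$, the point $y_J=(y_j)_{j\in J}$ is uniform on $\prod_{j\in J}B'_j$. Let $E$ be the set of points $a$ in this product for which some $f,f'\in\calF_{B'}$ satisfy
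\begin{equation}\label{eq:E}
\delta_{B'}(f,f')\le12\Lambda,\qquad\varphi_j^{B'}(f,f',a_j)\ge\tau_u/2\quad\text{for all }j\in J .
\end{equation}
The set $E$ depends only on $B'$ and $J$.

\emph{A violation implies $y_J\in E$.} Suppose that a close tuple $(f,x,f',x')$ satisfies \eqref{eq:viol} on $J$. Then $x,x'\perp B'$, so $f,f'\in\calF_{B'}$. The uniform measures on $B$ and $B'$ have total variation distance at most $u/q\le1/t$. For any $j$ and any $a\in B'_j$, the integrand defining $z_j(f,a)$ takes values in $[-1,1]$ on $B'$, and the same holds for $f'$. Replacing $B$ by $B'$ thus changes each of these tests by at most $2/t$. Consequently,
\[
\bigl|\varphi_j^{B'}(f,f',a)-\varphi_j^B(f,f',a)\bigr|\le4/t,\qquad\varphi_j^B(f,f',a)\le5/4\qquad(a\in B'_j).
\]
It follows that
\[
\delta_{B'}(f,f')\le\delta_B(f,f')+4+\frac{5u}{4(q+1)}\le12\Lambda .
\]
Also $\varphi_j^{B'}(f,f',y_j)\ge\tau_u-4/t\ge\tau_u/2$ for $j\in J$. So $y_J\in E$.

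\emph{The set $E$ is small.} Assume $E\ne\emptyset$. Let $\tilde y$ be uniform on $B'$, and define $Z(\tilde y_J)$ as in Lemma~\ref{lem:agree}. Choose a member of $E$ that agrees with $\tilde y_J$ in $Z(\tilde y_J)$ coordinates, and let $f,f'$ witness \eqref{eq:E} for it. With $U_+$ defined for $B'$,
\[
\frac{\tau_u}2Z(\tilde y_J)\le\sum_{j=1}^t\varphi_j^{B'}(f,f',\tilde y_j)\le12\Lambda+U_+(\tilde y).
\]
Lemma~\ref{lem:lin} gives $\EE Z\le32\Lambda/\tau_u$. By Lemma~\ref{lem:agree},
\[
\Pr(y_J\in E\mid B')\le\Bigl(\frac{64\Lambda}{u\tau_u}\Bigr)^u=\Bigl(\frac u{25t}\Bigr)^u .
\]

\emph{Union bound.} There are at most $(et/u)^u$ sets $J$ of size $u$. A violation at level $u$ therefore has probability at most $(e/25)^u\le9^{-u}$. For $u\le\sqrt t$ we have $\tau_u>5/4$, so \eqref{eq:viol} is impossible by \eqref{eq:z}. The total probability is at most
\[
\sum_{u>\sqrt t}9^{-u}\le\frac98\,9^{-\sqrt t}\le\frac1{4t}.\qedhere
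\]
\end{proof}

\section{Proofs of the Dimension Bounds}
\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}
\begin{proof}
Put $N=st$ and $\epsilon=6400\Lambda/t$. Note that $r\ge1$ and $5/\epsilon\le t$. We prove
\begin{equation}\label{eq:goal}
1+\frac R{rN}\ge\frac1{700e\,(101\epsilon)^2},
\end{equation}
which has the required form. It is trivial for $\epsilon>1$, so assume $\epsilon\le1$.

\emph{Step 1: a large family with one reference function.}
For a standard background $B$, let $\Omega$ be the set of lists $\omega=(y^1,\dots,y^s)$ of queries such that, in each position $j$, the labels $y_j^1,\dots,y_j^s$ are distinct and lie outside $B_j$. A list defines an item by $x_j(\omega)=\{y_j^1,\dots,y_j^s\}$.

Choose $B$ and then $\omega$ uniformly. The pair $(B,x(\omega))$ is a uniform test pair, and each $(B,y^i)$ has the law in Lemma~\ref{lem:good}. Consider two events:
\begin{enumerate}[label=(\roman*)]
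\item some $f_\omega\in V_{x(\omega)}$ has $\EE_Bf_\omega\ge1/2$;
\item at most $s/t$ of the queries in $\omega$ are not good for $B$.
\end{enumerate}
The first has probability at least $1/2$, because $V$ is balanced. The second has probability at least $3/4$, because the expected number of queries that are not good is at most $s/(4t)$. Fix $B$ such that both hold for at least a quarter of $\Omega$.

Apply Lemma~\ref{lem:cover} to the functions $f_\omega$ of these lists, and keep the most frequently used reference function. We obtain an item $x'$, a function $f'$, and a set $\Omega_0$ of lists satisfying (i) and (ii) such that
\[
|\Omega_0|\ge\frac{|\Omega|}{4\cdot35^t},\qquad(f_\omega,x(\omega),f',x')\text{ is close for every }\omega\in\Omega_0 .
\]

\emph{Step 2: the polynomials.}
Define affine functions on $V$ by
\[
p_{j,a}(f):=4\bigl(z_j^B(f,a)-\clip z_j^B(f',a)\bigr),
\]
so that $|p_{j,a}(f)|=4\varphi_j^B(f,f',a)$. For $\omega\in\Omega_0$, property (i) and \eqref{eq:z} give
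\begin{equation}\label{eq:p}
p_{j,a}(f_\omega)\ge1\quad(a\in x_j(\omega)),\qquad|p_{j,a}(f_\omega)|\le5\quad(a\notin x_j(\omega)).
\end{equation}
For $\eta\in\Omega_0$, let
\[
P_\eta:=\prod_{j=1}^t\prod_{a\in x_j(\eta)}p_{j,a}^{\,r}.
\]
This polynomial has degree at most $rN$, and $P_\omega(f_\omega)\ge1$.

\emph{Step 3: their values.}
Fix $\omega\in\Omega_0$. Call $(j,a)$ a \emph{hit} if $a\in x_j(\omega)\cup x'_j$. For $\eta\in\Omega$, let $\nu(\eta)$ count the hits among the $N$ labels of $\eta$.

Let $\eta\in\Omega_0$, and let $y$ be one of its queries. Let $I$ be the set of positions where $(j,y_j)$ is not a hit, and put $n=|I|$. If $y$ is good, the $u$-th largest of the numbers $\varphi_j^B(f_\omega,f',y_j)$, $j\in I$, is at most $\tau_u$. Hence
\[
\prod_{j\in I}|p_{j,y_j}(f_\omega)|\le\prod_{u=1}^n4\tau_u=\epsilon^n\Bigl(\frac{t^n}{n!}\Bigr)^2\le e^{2t}\epsilon^n .
\]
If $y$ is not good, \eqref{eq:p} bounds the same product by $5^n\le t^t\epsilon^n$. By (ii), the product over all labels of $\eta$ that are not hits is therefore at most
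\[
e^{2N}t^s\epsilon^{N-\nu(\eta)}\le e^{3N}\epsilon^{N-\nu(\eta)} .
\]
A hit outside $x(\omega)$ contributes a factor of at most $5$. The hits inside $x(\omega)$ contribute distinct factors of $P_\omega(f_\omega)$. These cancel in the ratio $P_\eta(f_\omega)/P_\omega(f_\omega)$, and the remaining factors of the denominator are at least $1$. Since $5e^3<101$,
\begin{equation}\label{eq:ratio}
\Bigl|\frac{P_\eta(f_\omega)}{P_\omega(f_\omega)}\Bigr|\le(101\epsilon)^{rN}\epsilon^{-r\nu(\eta)}\qquad(\eta\in\Omega_0).
\end{equation}

\emph{Step 4: averaging.}
Let $\eta$ be uniform on all of $\Omega$, and expose its $N$ labels in turn. Each is uniform on at least $q/2$ values, of which at most $2s$ are hits. Also $\epsilon^{-2r}\le t^{2r}\le q/s$. Hence
\[
\EE_\eta\,\epsilon^{-2r\nu(\eta)}\le\Bigl(1+\frac{4s}q\,\epsilon^{-2r}\Bigr)^N\le5^N .
\]
Together with \eqref{eq:ratio}, this yields
\[
\frac1{|\Omega_0|}\sum_{\eta\in\Omega_0}\Bigl(\frac{P_\eta(f_\omega)}{P_\omega(f_\omega)}\Bigr)^2\le4\cdot35^t\,5^N(101\epsilon)^{2rN}\le\bigl(700\,(101\epsilon)^2\bigr)^{rN}.
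\]
Lemma~\ref{lem:rank}, with degree $rN$, now gives \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cont} and~\ref{thm:main} and Corollary~\ref{cor:loss}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We have $D\ge2k\ge2$ and $d\ge1$, and we may assume $d<D$. Put $R=d+1$, so that $\Lambda\le144\log^2D$. Define
\[
m=\lfloor2\log(2/\gamma)\rfloor+1,\qquad l_0=\min\Bigl\{l,\Bigl\lfloor\sqrt{C/(4k)}\Bigr\rfloor\Bigr\},
\]
\[
t=\lfloor l_0/m\rfloor,\qquad s=\lfloor k/l_0\rfloor,\qquad q=s\lfloor C/(4k)\rfloor .
\]
Then $m\le3\log(2/\gamma)$, $l_0\ge1$, and
\begin{equation}\label{eq:l0}
kl_0^2\log(C/k)\ge D/8 .
\end{equation}
Let $K=\max\{1,\sqrt{2/c_1}\}$.

\emph{Case 1: $t<K\Lambda$.} Here $l_0=O(m\Lambda)$. For $S\ne S'$, some $T$ meets $S$ and misses $S'$, so $\|u_S-u_{S'}\|\ge\gamma$. Comparing volumes gives $(3/\gamma)^d\ge\binom Ck\ge(C/k)^k$. Since $\log(3/\gamma)\le m$, \eqref{eq:l0} implies
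\[
d\ge\frac{k\log(C/k)}m\ge\frac D{8ml_0^2}=\Omega\Bigl(\frac D{m^3\Lambda^2}\Bigr).
\]

\emph{Case 2: $t\ge K\Lambda$.} Reserve $mt$ disjoint alphabets of $2q$ labels. They use at most $2ql_0\le C/2$ labels. An item on these $mt$ positions has $smt\le k$ labels, and a query has $mt\le l$ labels. Complete all items to size $k$ with one fixed set of unused labels. Complete all queries to size $l$ with a second such set, disjoint from the first. This is possible because $k+l\le C/2$.

On the resulting sets, $L=\theta-\langle u_S,v_T\rangle$ is a separator of rank at most $R$. Intersecting pairs exist, so $\theta\le1$, and the positive entries of $L$ lie in $[\gamma,2]$. Thus $\Psi(L)\le\log(2/\gamma)<m/2$. Lemma~\ref{lem:balance} provides a balanced space of dimension at most $R$. Since $t\ge2$ and $q/s\ge l_0^2\ge t^2$, Proposition~\ref{prop:core} applies. As $c_1t^2/\Lambda^2\ge2$, it gives
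\[
R\ge\frac{c_1\,rst^3}{2\Lambda^2}.
\]
Now $s\ge k/(2l_0)$, $t\ge l_0/(2m)$, and $r\ge\log(q/s)/(4\log t)$. Moreover, $t\le D$, and $q/s\ge\max\{4,C/(8k)\}$ implies $\log(q/s)\ge\frac25\log(C/k)$. By \eqref{eq:l0},
\[
d\ge R/2=\Omega\Bigl(\frac D{m^3\Lambda^2\log D}\Bigr).
\]
In both cases, the bounds on $m$ and $\Lambda$ give the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}. A binary code of length $d<D$ gives a continuous code with $\gamma=1/d$, and then $\log(2/\gamma)\le2\log D$. Apply Theorem~\ref{thm:cont}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
The inequality $\ln(1+e^{-a})\le1/2$ forces $a>0.4$. Since $\kappa\le1$, the inner product $\langle p_S,p'_T\rangle$ exceeds $0.8$ on intersecting pairs and is below $-0.8$ on disjoint pairs. Dividing the outputs by $\sqrt d$ gives an exact continuous code with margin $1/d$, and the previous proof applies.
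\end{proof}

\end{document}
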